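# Integer Recourse in Discrete Time: Lossless Rounding for Monotone Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multistage stochastic program with integer variables, a fractional decision has to be rounded before later observations are made, and the constraints have to hold almost surely. Suppose that costs are linear, and that the column of each integer variable is known when that variable is chosen, has entries of one sign and modulus at most 1, and has absolute sum at most Δ, where Δ ≥ 1. It is shown that every fractional policy can then be rounded nonanticipatively, without increasing the expected cost, so that almost surely no inequality loses more than 12√(Δ log(1+Δ)). The bound does not depend on the number of stages, the number of constraints or the distribution of the data. No bound of smaller order than √Δ is possible, even for deterministic problems. The result comes from a one-sided online theorem of Beck–Fiala type, which preserves all marginal probabilities and has no probability of failure. It follows that the L¹-multipliers of a tightened convex problem, when they exist, bound the cost of integrality. Applications are made to separable problems with ordered alternatives, and to state-constrained control of systems with doubly substochastic dynamics.

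## 1. Introduction

Let $(\Xi,\mathcal F,\sigma)$ be a probability space, and let the sigma-fields $\mathcal F_1\subset\dots\subset\mathcal F_N\subset\mathcal F$ describe what is known at the $N$ stages of a decision process. Write $E$ for expectation and $E^k$ for conditional expectation given $\mathcal F_k$. At stage $k$ one of $r$ alternatives has to be taken. Alternative $j$ costs $c_{kj}(\xi)$ and contributes a vector $w_{kj}(\xi)\in R^m$ toward a requirement $b(\xi)$. We take $c_{kj}$ and $w_{kj}$ to be $\mathcal F_k$-measurable, with $c_{kj}$ summable and $w_{kj}$, $b$ essentially bounded.

A *pure policy* is a sequence $u=(u_1,\dots,u_N)$ of functions with values in $\{1,\dots,r\}$ which is nonanticipative, that is, $u_k$ is $\mathcal F_k$-measurable. The problem is:

**P** Minimize $J(u)=E\sum_k c_{k,u_k}$ over all pure policies satisfying $\sum_k w_{k,u_k}\ge b$ almost surely (a.s.).

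Inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones. A *mixed policy* is a nonanticipative sequence of probability vectors $p_k=(p_{k1},\dots,p_{kr})$. For $t\ge0$ we have the convex problem:

**CP**$(t)$ Minimize $J(p)=E\sum_{k,j}p_{kj}c_{kj}$ over all mixed policies satisfying $\sum_{k,j}p_{kj}w_{kj}\ge b+t\mathbf 1$ a.s.

Its optimal value is denoted by $\varphi(t)$, so that $\varphi(0)\le\inf\mathrm P$.

Problem CP$(t)$ belongs to the separable class of Rockafellar and Wets [1, §3]. Under strict feasibility and essentially complete recourse, they obtain a summable multiplier $y$ for which each optimal decision solves a one-stage problem at the prices $E^ky$. Our aim is to find how much of this survives when decisions are indivisible.

Fix $\Delta\ge1$ and put

$$V=\Big\{v\in[0,1]^m \;\Big|\; \sum_i v_i\le\Delta\Big\},\qquad \beta=12\sqrt{\Delta\log(1+\Delta)}. \tag{1.1}$$

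*We assume that the alternatives at each stage are ordered, in the sense that*

$$w_{k1}\le\dots\le w_{kr}\quad\text{and}\quad w_{kr}-w_{k1}\in V. \tag{1.2}$$

The typical case is a decision to accept or refuse a request for a bundle of resources, or to buy such a bundle. If a bundle involves at most $\Delta$ resources and at most one unit of each, then (1.2) holds however large $m$ may be.

We prove in §2 that every mixed policy can be replaced by a pure one which costs no more and almost surely falls short of it by at most $\beta$ in each constraint. Hence

$$\varphi(0)\le\inf\mathrm P\le\varphi(\beta). \tag{1.3}$$

No recourse condition is needed, and the observations may have any joint distribution. Section 3 relates (1.3) to the multipliers of [1] and treats mixed integer linear models. It also shows that $\beta$ is optimal up to a factor of order $\sqrt{\log(1+\Delta)}$; whether that factor can be removed is left open. Section 4 deals with a control problem.

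For deterministic problems, the method of Beck and Fiala [2] rounds with error of order $\Delta$; see also Karp et al. [3]. The recent solution of the Komlós conjecture [4], [5] gives the order $\sqrt\Delta$. These theorems can be applied to the deterministic equivalent of a problem with finitely many scenarios, but each column is then repeated for every scenario through its node, and $\Delta$ grows accordingly. Duality gap estimates of the type of Aubin and Ekeland [6] likewise grow with the number of constraints dualized. Dentcheva and Römisch [7] compare such gaps for stochastic programs.

The closest earlier work concerns online vector balancing. Spencer [8] observed that a two-sided error bound which holds with certainty must grow like $\sqrt N$. Kulkarni, Reis and Rothvoss [9] showed that signs can be chosen online so that each partial sum is subgaussian. For vectors in $V$ this gives errors of order $\sqrt{\Delta\log N}$ with high probability, and they proved that the growth in $N$ is unavoidable for two-sided bounds. Aden-Ali [10] obtained such a bound in linear time. For vectors with at most $\Delta$ nonzero entries, Altschuler and Tikhomirov [11] reach the order $\sqrt\Delta$, except with probability $O(N\exp[-c\Delta/\log^{2+\eta}(e\Delta)])$ for any fixed $\eta>0$. All these guarantees deteriorate with the horizon, and those of [9]–[11] allow an exceptional event, which an almost sure constraint does not.

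Inequality constraints call only for a one-sided bound. This by itself is trivial under (1.2), since one can always take the last alternative. The difficulty is to obtain it while taking each alternative with exactly its prescribed probability, so that no cost is incurred. Following Buchbinder, Naor and Wajc [12], who studied matchings, we call such rounding *lossless*.

The proof borrows three ideas: Banaszczyk's operation on convex bodies [13], applied here to epigraphs; the recursion over a tree in [9]; and the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [14]. Product reference measures with a curvature condition appear in [11], and comparison of signed sums with a reference measure in convex order is studied by Ercan [15]. The main new ingredient is a product measure on an orthant, with coordinate means of order $\sqrt{\Delta\log(1+\Delta)}$, which is spread out along *every* line with direction in $V$. Because no line is exceptional, $N$ and $m$ do not enter the bound.

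## 2. Basic results

The first theorem provides a randomized rounding rule that uses no knowledge of costs, distribution or horizon. The second removes the randomization for a given stochastic program. The third gives a fast rule with a weaker guarantee.

For use in §4 we allow the accumulated error to be transformed between steps. A square matrix is *doubly substochastic* if it is nonnegative and all its row and column sums are at most 1. An *input* is a triple $(T_k,w_k,p_k)$, where $T_k$ is a doubly substochastic $m\times m$ matrix, $w_k=(w_{k1},\dots,w_{kr})$ satisfies (1.2), and $p_k$ is a probability vector. Given a sequence of inputs and indices $u_k$, the errors are

$$e_0=0,\qquad e_k=T_ke_{k-1}+w_{k,u_k}-\sum_jp_{kj}w_{kj}. \tag{2.1}$$

In problem P each $T_k$ is the identity.

**THEOREM 1.** *For any $m$, $r$ and $\Delta\ge1$, there are a probability space $(\Omega,Q)$ and indices $u_k\in\{1,\dots,r\}$, $k=1,2,\dots$, each a jointly measurable function of $\omega\in\Omega$ and the first $k$ inputs, such that for every fixed sequence of inputs:*

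(a) $Q(u_k=j)=p_{kj}$ *for all $k$ and $j$;*

(b) $e_k\ge-\beta\mathbf 1$ *for all $k$ and all $\omega$.*

The proof rests on three lemmas. Set

$$\alpha=1/\log(1+\Delta),\qquad L=\sqrt{32\alpha\Delta},$$

and let $X$ be a positive random variable with density proportional to

$$e^{-\alpha x/L}\,(1-e^{-x/L})^{\alpha\Delta},\qquad x>0. \tag{2.2}$$

Let $\mu$ be its mean, and let $\pi$ be the joint density of $m$ independent copies of $X$. Translating this joint law by $-\mu\mathbf 1$ gives a probability measure $\nu$ with mean zero, carried by $\{x\ge-\mu\mathbf 1\}$.

**LEMMA 1.** (a) *One has $\mu\le\beta-\frac12$ and $Ee^{X/\beta}\le2e$.*

(b) *If $0\ne v\in V$ and the line $x+Rv$ meets the open positive orthant, then the probability density $\rho(t)$ proportional to $\pi(x+tv)$ satisfies $\rho\le1/5$.*

(c) *If $F$ is convex and Lipschitz and $T$ is doubly substochastic, then $\int F(Tx)\,\nu(dx)\le\int F\,d\nu$.*

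*Proof.* (a) The variable $e^{-X/L}$ has the beta distribution with parameters $\alpha$ and $\alpha\Delta+1$. Let $H(a)=-\frac{d}{da}\log B(a,\alpha\Delta+1)$, where $B$ is the beta function. The series for the digamma function, compared with an integral, gives

$$H(a)=\frac1a+\sum_{n\ge1}\Big(\frac1{a+n}-\frac1{a+\alpha\Delta+n}\Big)\le\frac1a+\log\Big(1+\frac{\alpha\Delta}a\Big).$$

Therefore

$$\mu=LH(\alpha)\le 2L/\alpha=8\sqrt2\,\sqrt{\Delta\log(1+\Delta)}\le\beta-\tfrac12,$$

the last step because $(12-8\sqrt2)\sqrt{\log2}>\frac12$. Furthermore,

$$Ee^{X/\beta}\le Ee^{\alpha X/(2L)}=\exp\int_{\alpha/2}^{\alpha}H(a)\,da\le2\exp\Big(\frac\alpha2\log(1+2\Delta)\Big)\le2e.$$

(b) The line meets the open orthant for $t$ in a half-line $(t_0,\infty)$. On it write $U=-\log\rho$ and

$$y_i(t)=\frac1{e^{(x_i+tv_i)/L}-1},\qquad Y(t)=\sum_iv_iy_i(t).$$

The function $Y$ decreases from $+\infty$ to 0. Since $0\le v_i\le1$,

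$$0<-Y'=\frac1L\sum_iv_i^2(y_i+y_i^2)\le\frac{Y+Y^2}L. \tag{2.3}$$

From (2.2) and (2.3) we obtain

$$U'=\frac\alpha L\Big(\sum_iv_i-\Delta Y\Big),\qquad 0<U''\le\frac{\alpha\Delta}{L^2}(Y+Y^2)=\frac{Y+Y^2}{32}. \tag{2.4}$$

Thus $\rho$ has its maximum at the point $t^*$ where $Y(t^*)=\sum_iv_i/\Delta\le1$. To the right of $t^*$ we have $Y\le1$, and hence $U''\le1/16$. It follows that

$$1\ge\rho(t^*)\int_0^\infty e^{-s^2/32}\,ds=\sqrt{8\pi}\,\rho(t^*)\ge5\rho(t^*),$$

where $\pi$ in $\sqrt{8\pi}$ is the usual constant.

(c) Every doubly substochastic matrix is a convex combination of permutation matrices in which some rows have been replaced by zero [16]. A permutation of coordinates preserves $\nu$. Replacing some coordinates by zero cannot increase the integral of $F$, by Jensen's inequality, since the coordinates are independent with mean zero. The convexity of $F$ finishes the proof. ∎

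**LEMMA 2.** *Let $F$ be convex and Lipschitz on $R^m$, let $v\in V$, and let $c\in R$. There is a convex Lipschitz function $G$ such that*

$$G(x)\ge\min\{F(x+v)+c,\;F(x-v)-c\}\quad\text{for all }x,\qquad \int G\,d\nu\le\int F\,d\nu. \tag{2.5}$$

*Proof.* If $v=0$, take $G=F$. Otherwise we may assume $c=0$: add to $F$ a linear function with value $c$ at $v$, and subtract it from $G$ at the end. Define

$$G_1(x)=\min_{|t|\le1}F(x+tv),\qquad G_2(x)=\inf_{t\in R}\max\{F(x+(t-1)v),\,F(x+(t+1)v)\},$$

and put $G=\max\{G_1,G_2\}$. Both $G_1$ and $G_2$ arise by minimizing in $t$ a function that is jointly convex and uniformly Lipschitz in $x$. Hence both are convex and Lipschitz, except that $G_2$ may be identically $-\infty$. In either case $G$ is convex and Lipschitz.

Fix $x$, and write $f(t)=F(x+tv)$ and $g(t)=G(x+tv)$. Let $a=\min\{f(-1),f(1)\}$. If $G_1(x)<a$, then $f$ takes a value below $a$ inside $(-1,1)$, so by convexity $f(t)\ge a$ whenever $|t|\ge1$. One of $t-1$, $t+1$ always has modulus at least 1, and therefore $G_2(x)\ge a$. This proves the first inequality in (2.5).

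For the second, by Fubini's theorem and Lemma 1(b), it suffices to show on each line that

$$\int(f-g)\rho\,dt\ge0 \tag{2.6}$$

for a probability density $\rho\le1/5$. If $f$ is monotone, then $G_2=\inf f$ on the line, so $g\le f$ and (2.6) holds.

If $f$ is not monotone, it tends to $+\infty$ at both ends. There are then points $t_-$ and $t_+=t_-+2$ at which $f$ has a common value $h$, and $G_2\le h$ on the line. Put

$$\lambda_-=-f'_-(t_-)\ge0,\qquad\lambda_+=f'_+(t_+)\ge0.$$

Reflecting the line if necessary, assume $\lambda_+\le\lambda_-$.

For $t\ge t_+$, let $t'=\max\{t_+,t-1\}$. Then $f(t')\ge h$, so $g(t)\le f(t')$ and

$$f(t)-g(t)\ge\lambda_+\min\{t-t_+,1\}.$$

In the same way, $f(t)-g(t)\ge\lambda_-\min\{t_--t,1\}$ for $t\le t_-$. Between $t_-$ and $t_+$ we have $g\le h$, and the tangent at $t_+$ gives $f(t)-g(t)\ge-\lambda_+(t_+-t)$.

Altogether $f-g\ge\lambda_+(1-\chi)$, where

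$$\chi(t)=\begin{cases}1+t_+-t,&t\in[t_-,t_+],\\ \big(1-\operatorname{dist}(t,[t_-,t_+])\big)^+,&\text{otherwise.}\end{cases}$$

The function $\chi$ is nonnegative, and its integral is $4+\frac12+\frac12=5$. Hence $\int\chi\rho\,dt\le1$, which yields (2.6). ∎

Now consider a finite rooted tree. Each node $n$ other than the root has a parent $n^-$, a doubly substochastic matrix $T_n$ and a vector $v_n\in V$. A *signing* assigns $\varepsilon_n=\pm1$ to these nodes. It determines

$$s_{\rm root}=0,\qquad s_n=T_ns_{n^-}+\varepsilon_nv_n.$$

Call the signing *safe* if $s_n\ge-\mu\mathbf 1$ at every node.

**LEMMA 3.** *There is a probability distribution on the safe signings under which every $\varepsilon_n$ has mean zero.*

*Proof.* We must show that the origin is in the convex hull of the safe signings. By the separation theorem it is enough, given numbers $c_n$, to find a safe signing with $\sum_nc_n\varepsilon_n\le0$.

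For $M>0$ let $h(x)=M\sum_i(-\mu-x_i)^+$. This function vanishes on the support of $\nu$. Working from the leaves to the root, define

$$F_n(x)=h(x)+\sum_{n'\text{ child of }n}G_{n'}(T_{n'}x),$$

where $G_{n'}$ is the function that Lemma 2 associates with $F_{n'}$, $v_{n'}$ and $c_{n'}$. Each $F_n$ is convex and Lipschitz. By Lemma 1(c), Lemma 2 and induction, $\int F_n\,d\nu\le0$ for all $n$. Jensen's inequality then gives $F_{\rm root}(0)\le0$.

Working now from the root to the leaves, use (2.5) to choose $\varepsilon_n$ so that

$$F_n(s_n)+c_n\varepsilon_n\le G_n(T_ns_{n^-}).$$

At every node we then have

$$F_n(s_n)\ge h(s_n)+\sum_{n'\text{ child of }n}\big[F_{n'}(s_{n'})+c_{n'}\varepsilon_{n'}\big].$$

Adding these inequalities gives

$$\sum_nh(s_n)+\sum_nc_n\varepsilon_n\le F_{\rm root}(0)\le0. \tag{2.7}$$

There are only finitely many signings, so for large $M$ no unsafe one satisfies (2.7). The signing obtained for such an $M$ has the required properties. ∎

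*Proof of Theorem 1.* We first pass from signs to ordered lists. Let each nonroot node $n$ of a finite tree carry a doubly substochastic matrix $T_n$ and a nondecreasing list of vectors in $V$ whose length is a power of 2. A *selection* picks one position in each list. Let $d_n$ be the selected vector minus the mean of its list, and define

$$\hat e_{\rm root}=0,\qquad\hat e_n=T_n\hat e_{n^-}+d_n.$$

We claim that there is a random selection such that

$$\text{the position at each node is uniform, and }\hat e_n\ge-\mu\mathbf 1\text{ at all nodes.} \tag{2.8}$$

Let $2^q$ be the greatest length, and carry out rounds $\ell=q,\dots,1$. At the start of round $\ell$ every list has length at most $2^\ell$. For a list $z_1\le\dots\le z_{2^\ell}$ of exactly that length, put

$$v_n=\sum_i(z_{2i}-z_{2i-1}).$$

Then $0\le v_n\le z_{2^\ell}-z_1$, so $v_n\in V$. For shorter lists put $v_n=0$. Draw a signing from the distribution in Lemma 3. In each list of length $2^\ell$, keep the even positions if $\varepsilon_n=1$ and the odd positions otherwise.

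This changes the mean of the list at $n$ by $2^{-\ell}\varepsilon_nv_n$. Given the earlier rounds, each half is kept with probability $\frac12$, so the position that finally survives is uniform. By linearity $\hat e_n=\sum_\ell2^{-\ell}s_n^{(\ell)}$, where $s^{(\ell)}$ belongs to the signing in round $\ell$. All these signings are safe, and (2.8) follows.

The claim extends to an infinite tree in which each node has finitely many children. Indeed, the selections form a countable product of finite sets, which is compact and metrizable. Take a distribution satisfying (2.8) down to depth $K$, extend it arbitrarily, and pass to a weak cluster point as $K\to\infty$. The conditions at any one node involve finitely many coordinates, so they persist in the limit.

It remains to discretize the inputs. Choose numbers $\eta_k$, each a negative integer power of 2, such that

$$\sum_k(mk+2)\eta_k\le\tfrac12.$$

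Form the tree in which every node at depth $k-1$ has one child for each pair consisting of a doubly substochastic matrix and a nondecreasing list of $1/\eta_k$ vectors in $V$, all entries being multiples of $\eta_k$. There are finitely many such pairs. Let $\omega$ consist of a random selection satisfying (2.8) for this tree, together with an independent uniform variable $\theta\in[0,1)$. Discard the null set of selections that violate the inequalities in (2.8).

Given the $k$th input and $\tau\in[0,1)$, let $j_k(\tau)$ be the least $j$ with $p_{k1}+\dots+p_{kj}>\tau$, and put

$$g_k(\tau)=w_{k,j_k(\tau)}-w_{k1}.$$

This is a nondecreasing function with values in $V$. Take the matrix $T_k$ and the list $g_k((i+\theta)\eta_k)$, $0\le i<1/\eta_k$, and round all entries down to multiples of $\eta_k$. Move to the child bearing the resulting matrix $\hat T_k$ and list. If $i_k$ is the position selected there, output

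$$u_k=j_k\big((i_k+\theta)\eta_k\big).$$

This is a measurable function of $\omega$ and the first $k$ inputs. For fixed inputs and fixed $\theta$, the node is fixed and $i_k$ is uniform. Hence $(i_k+\theta)\eta_k$ is uniform on $[0,1)$, which proves (a).

Index $d$ and $\hat e$ by depth along the path followed. Since $g_k$ is monotone with values in $[0,1]^m$, the mean of the unrounded list differs from $\int_0^1g_k$ by at most $\eta_k$ in each coordinate. Therefore $d_k$ differs from $w_{k,u_k}-\sum_jp_{kj}w_{kj}$ by at most $2\eta_k$ in each coordinate. Also $\|\hat e_{k-1}\|_\infty\le k$, so that $\|(T_k-\hat T_k)\hat e_{k-1}\|_\infty\le mk\eta_k$. Comparing the two recursions, we find

$$\|e_k-\hat e_k\|_\infty\le\|e_{k-1}-\hat e_{k-1}\|_\infty+(mk+2)\eta_k.$$

Thus $e_k\ge-(\mu+\frac12)\mathbf 1$, and Lemma 1(a) gives (b). ∎

By (a), the errors have mean zero under $Q$. Part (b) therefore also controls them on the other side:

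$$E_Q|e_{ki}|=2E_Q(e_{ki})^-\le2\beta\quad\text{for all }k,\ i. \tag{2.9}$$

**THEOREM 2.** *Under* (1.2), *for every mixed policy $p$ there is a pure policy $u$ such that $J(u)\le J(p)$ and, almost surely, for all $k$,*

$$p_{k,u_k}>0\quad\text{and}\quad\sum_{l\le k}w_{l,u_l}\ge\sum_{l\le k}\sum_jp_{lj}w_{lj}-\beta\mathbf 1. \tag{2.10}$$

*In particular,* (1.3) *holds.*

*Proof.* Apply the rule of Theorem 1 to the inputs $(\mathrm{id},w_k(\xi),p_k(\xi))$. For each $\omega$ this defines a pure policy $u^\omega$ satisfying the second condition in (2.10). By Theorem 1(a) and Fubini's theorem, $E_QJ(u^\omega)=J(p)$, and for almost every $\omega$ the first condition holds a.s. The set where $J(u^\omega)\le J(p)$ has positive probability, so some $\omega$ has all the required properties. If $p$ is feasible for CP$(\beta)$, the resulting policy is feasible for P. This gives (1.3). ∎

The rule in Theorem 1 is not claimed to be efficient. A fast rule is available for two alternatives and identity matrices, if the constant $\beta$ may be replaced by a random allowance drawn at the start. It comes from using the density $\pi$ in the walk of [10], [11]. We need the following fact [10, Lemma 6].

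*If $0\le a_j^\pm\le\frac13$ and $a_j^++a_j^-\ge\frac13$ for $j=1,2,3$, then in constant time one can sample $\delta_1,\delta_2,\delta_3\in\{-1,0,1\}$ such that $\delta_j=\pm1$ with probabilities $a_j^\pm$, and $\delta_1+\delta_2+\delta_3\in\{-1,1\}$ always.*

**THEOREM 3.** *Fix $q$. There is a randomized online rule which, for any fixed sequence of vectors $a_k\in V$ and multiples $x_k\in[0,1]$ of $2^{-q}$, outputs $z_k\in\{0,1\}$ with mean $x_k$ and*

$$\sum_{l\le k}(z_l-x_l)a_l\ge-S\quad\text{for all }k.$$

*The vector $S$ is drawn before the first input. Its components are independent, and $\Pr(S_i>3\beta t)\le2e^{1-t}$. After $3qm$ beta variables have been sampled, step $k$ takes $O(q(1+n_k))$ operations in real arithmetic, where $n_k$ is the number of nonzero entries of $a_k$.*

*Proof.* For $x$ in the open orthant and $0\ne v\in V$, let

$$a^\pm(x)=\tfrac13\min\{1,\pi(x\pm v)/\pi(x)\}.$$

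We show that $a^+(x)+a^-(x)\ge\frac13$ without exception. This is clear if one of the two ratios is at least 1. Otherwise, in the notation of Lemma 1(b), $|t^*|<1$.

By (2.3), the derivative of $\log(Y/(1+Y))$ is at least $-1/L$. Since $L\ge6$ and $Y(t^*)\le1$, we have $Y/(1+Y)\le\frac12e^{1/3}<\frac34$ for all $t>t_0$ with $t\ge t^*-2$. Thus $Y\le3$ there, which forces $t_0<t^*-2$. By (2.4), $U''\le3/8$ on $[-1,1]$. Therefore

$$a^+(x)+a^-(x)\ge\tfrac23\exp\big(-\tfrac12[U(1)+U(-1)-2U(0)]\big)\ge\tfrac23e^{-3/16}>\tfrac13.$$

To sign a fixed sequence of vectors, start three walks $W^1,W^2,W^3$ independently with density $\pi$. When $v\ne0$ arrives, sample the $\delta_j$ with probabilities $a^\pm(W^j)$, replace $W^j$ by $W^j+\delta_jv$, and output $\varepsilon=\sum_j\delta_j$. For $v=0$ toss a fair coin. Each walk is a Metropolis chain for $\pi$, so it keeps that density, and $E\varepsilon=0$. The walks stay in the orthant, so every signed partial sum is at least minus the sum of the three starting points.

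Use an independent copy of this procedure for each $\ell=1,\dots,q$. When $x_k$ arrives, go through $\ell=q,\dots,1$. Whenever the current value is an odd multiple of $2^{-\ell}$, submit $a_k$ to copy $\ell$ and add $2^{-\ell}\varepsilon$. The final value is $z_k$.

The sequence submitted to copy $\ell$ depends only on the copies with higher index. Each correction therefore has mean zero, and $Ez_k=x_k$. The asserted inequality holds with

$$S=\sum_\ell2^{-\ell}\big(W_0^{\ell,1}+W_0^{\ell,2}+W_0^{\ell,3}\big).$$

Convexity and Lemma 1(a) give $E\exp(S_i/(3\beta))\le2e$, and Markov's inequality gives the tail bound. The density ratios involve only the coordinates where $a_k$ is nonzero, which accounts for the operation count. ∎

## 3. Separable and linear models

We now bring in the multipliers, then specialize to integer linear programs, and finally examine the hypotheses.

**A. Prices in the separable case.** For a summable function $y:\Xi\to R^m_+$ put $\|y\|_1=E\sum_iy_i$ and

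$$h_{kj}=c_{kj}-(E^ky)\cdot w_{kj},\qquad D_t(y)=E\Big\{y\cdot(b+t\mathbf 1)+\sum_k\min_jh_{kj}\Big\}.$$

Then $D_t$ is the dual objective of CP$(t)$, and $D_0$ is also that of P. For any mixed policy $p$, with surplus $s(p)=\sum_{k,j}p_{kj}w_{kj}-b$, one has

$$J(p)-D_t(y)=E\{y\cdot(s(p)-t\mathbf 1)\}+E\sum_{k,j}p_{kj}\big(h_{kj}-\min_ih_{ki}\big). \tag{3.1}$$

In particular $D_t(y)\le\varphi(t)$. We call $y$ a *multiplier* for CP$(t)$ if equality holds.

When $\Xi$ is a Borel subset of a Euclidean space, [1, Thm. 5] provides a multiplier if CP$(t)$, written in the variables $p_{k1},\dots,p_{k,r-1}$, is strictly feasible and has essentially complete recourse. The latter means that, for each $k$, the projection on the first $k$ stages of the feasible set for scenario $\xi$ depends $\mathcal F_k$-measurably on $\xi$.

**THEOREM 4.** *Assume* (1.2).

(a) *If $y$ is a multiplier for* CP$(\beta)$, *then*

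$$0\le\inf\mathrm P-\varphi(0)\le\inf\mathrm P-\sup D_0\le\beta\|y\|_1.$$

(b) *If* CP$(t)$ *is feasible for some $t\ge\beta$, then* P *is feasible and*

$$\inf\mathrm P-\varphi(0)\le\frac\beta t\,\big[\varphi(t)-\varphi(0)\big].$$

*Proof.* In (a), relation (1.3) gives $\inf\mathrm P\le\varphi(\beta)=D_0(y)+\beta\|y\|_1$, while $\sup D_0\le\varphi(0)$. Part (b) follows from (1.3) and the convexity of $\varphi$. ∎

The stagewise minimum condition of [1, Thm. 4] can moreover be met exactly by a pure policy.

**THEOREM 5.** *Assume* (1.2). *Let $p$ solve* CP$(0)$, *and let $y$ be a multiplier for that problem. There is a pure policy $u$ with $J(u)\le\varphi(0)$ such that:*

(a) *almost surely, for each $k$, $u_k$ minimizes $c_{kj}-(E^ky)\cdot w_{kj}$ over $j$;*

(b) $s(u)\ge-\beta\mathbf 1$ *a.s.;*

(c) $E\sum_iy_i|s_i(u)|\le2\beta\|y\|_1$.

*Proof.* For $p$ and $t=0$, the left side of (3.1) is zero and both terms on the right are nonnegative. Hence $p_k$ is almost surely carried by the minimizers of $h_{kj}$. The policy $u$ of Theorem 2 thus satisfies (a) and (b). Applying (3.1) to $u$ gives

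$$E\{y\cdot s(u)\}=J(u)-\varphi(0)\le0.$$

Since $|s_i(u)|\le s_i(u)+2\beta$ by (b), we obtain (c). ∎

**B. Mixed integer linear recourse.** Let the decision at stage $k$ be an essentially bounded, $\mathcal F_k$-measurable vector $x_k$, and consider:

**IP** Minimize $E\sum_kc_k\cdot x_k$ subject to $\sum_kA_kx_k\ge b$ a.s., to lower and upper bounds on the components, and to integrality of specified components.

Here $c_k$ is summable, and $A_k$ and $b$ are essentially bounded. The bounds on integer components are integers or infinite. *We assume that each column of $A_k$ belonging to an integer component is $\mathcal F_k$-measurable and takes its values in $V\cup(-V)$.* The other columns may have any signs and any size. The information pattern is that of the linear model in [1, §3B], where a whole column is revealed at the stage of its variable.

Let $I$ be a set of rows outside which all the integer columns vanish, and let $\mathbf 1_I$ be its indicator vector. Denote by LP$(t)$ the problem in which integrality is dropped and $b$ is replaced by $b+t\mathbf 1_I$.

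**THEOREM 6.** *Under these assumptions, any policy $\bar x$ satisfying the bounds can be changed into a nonanticipative policy $x$, by rounding each integer component up or down and leaving the other components alone, so that the expected cost does not increase and*

$$\sum_kA_kx_k\ge\sum_kA_k\bar x_k-\beta\mathbf 1_I\quad\text{a.s.}$$

*Consequently $\inf\mathrm{LP}(0)\le\inf\mathrm{IP}\le\inf\mathrm{LP}(\beta)$.*

*Proof.* Treat the integer components one at a time, each as a stage of P, repeating sigma-fields as necessary. A component with value $z$ and column $a$ has the alternatives $\lfloor z\rfloor$ and $\lfloor z\rfloor+1$, with probabilities chosen to have mean $z$. List them in this order if $a\in V$, and in the opposite order otherwise. Then (1.2) holds, and Theorem 2 applies. Alternatives of probability zero are almost surely not used, so integer values are unchanged and the bounds are respected. The rows outside $I$ are unaffected. ∎

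**COROLLARY.** *Suppose that request $k$ has a nonnegative summable reward and an $\mathcal F_k$-measurable consumption vector in $V$, and must be accepted or refused at stage $k$. Suppose that the capacities must be respected almost surely and are all at least $C\ge\beta$. Then the optimal expected reward is at least $1-\beta/C$ times that of the best nonanticipative fractional policy.*

*Proof.* Multiply a feasible fractional policy by $1-\beta/C$. This frees at least $\beta$ units of each capacity. Now round it by Theorem 6. ∎

**C. Limits of the results.** The order $\sqrt\Delta$ is already needed without uncertainty. The argument is the usual one with a random matrix.

**THEOREM 7.** *For each integer $\Delta\ge96$ there is a deterministic problem* IP *satisfying the assumptions of Theorem 6 for which*

$$\min\mathrm{IP}>\min\mathrm{LP}(t)\quad\text{whenever }0\le t<\sqrt\Delta/340.$$

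*Hence $\beta$ cannot be replaced by such a number $t$ in Theorems 1, 2 or 6.*

*Proof.* Let $m=\Delta$ and $n=\lfloor m/6\rfloor$, so that $n\ge16$ and $n\ge m/7$. Let $A$ be an $m\times n$ matrix of independent fair bits. For fixed $\varepsilon\in\{-1,1\}^n$, each component of $A\varepsilon$ is a translated binomial variable whose atoms are at most $n^{-1/2}$. It therefore has modulus at least $\sqrt n/8$ with probability at least $\frac12$. By Hoeffding's inequality, the probability that fewer than $m/4$ components do so is at most $e^{-m/8}$.

Since $2^ne^{-m/8}<1$, some $A$ satisfies

$$\big\|A(z-\tfrac12\mathbf 1)\big\|_1\ge\frac{m\sqrt n}{64}\ge\frac{m\sqrt m}{170}\quad\text{for all }z\in\{0,1\}^n.$$

Its columns lie in $V$. Minimize $\mathbf 1\cdot(Az+2x)$ over $z\in\{0,1\}^n$ and $x\in R^m_+$, subject to $Az+x\ge b$, where $b=\frac12A\mathbf 1$. Every feasible point costs at least $\mathbf 1\cdot b+\|Az-b\|_1$. In LP$(t)$, the point $z=\frac12\mathbf 1$, $x=t\mathbf 1$ is feasible and costs $\mathbf 1\cdot b+2tm$. The assertion follows. ∎

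Without either of the two structural hypotheses, the error can grow like $\sqrt N$. In both examples below, $z_k\in\{0,1\}$ is any nonanticipative rounding of the value $\frac12$, and $e=\sum_k(z_k-\frac12)a_k$.

*Columns of mixed sign.* This is the game of [8]. Let $a_k=(v_k,-v_k)\in R^4$, where the $v_k$ are independent and uniform on the unit circle and $v_k$ is observed at stage $k$. Put $S_k=\sum_{l\le k}(2z_l-1)v_l$. With positive probability $|v_k\cdot S_{k-1}|\le\frac14$ for all $k$, and then $\|S_N\|_2^2\ge N/2$. On this event some component of $e$ is at most $-\sqrt N/4$. With the nonnegative columns $(v_k^+,v_k^-)$ instead, the same event gives $\|e\|_\infty\ge\sqrt N/8$. Thus Theorem 1(b) has no two-sided version.

*Columns revealed one stage late.* Let $a_k$ be one of the two coordinate vectors in $R^2$, chosen by a fair coin after $z_k$ has been fixed. Let the cost be $E\sum_kz_k$. If it does not exceed $N/2$, the sum of the two components of $e$ has mean at most zero. Twice their difference is a simple random walk $S_N$. Hence the smaller component has mean at most $-E|S_N|/4\le-\sqrt N/7$.

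## 4. A control problem with integer inputs and state constraints

The last section of [1] treats a linear stochastic system with state constraints by eliminating the state. If we did the same, an input would appear in the constraints of all later times, and its column sum could be of order $N\Delta$. With random system matrices, its column would not even be known when it is chosen. The matrices in Theorem 1 avoid both difficulties.

Let the state $x_k\in R^m$ evolve by

$$x_1=\zeta_1,\qquad x_{k+1}=T_kx_k+B_ku_k+\zeta_{k+1},\quad k=1,\dots,N-1, \tag{4.1}$$

where $T_k$, $B_k$, $\zeta_k$ and the control $u_k$ are $\mathcal F_k$-measurable. Assume that $T_k$ is doubly substochastic and that the columns of $B_k$ lie in $V\cup(-V)$. This covers stocks subject to random proportional losses, to aging, or to symmetric exchange between locations. The cost is

$$\Phi(u)=\sum_kc_k\cdot u_k+\sum_kd_k\cdot x_k+g(\xi,x),$$

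where $c_k$ and $d_k$ are summable, $g$ is measurable, and

$$|g(\xi,x)-g(\xi,x')|\le\sum_{k,i}\kappa_{ki}(\xi)\,|x_{ki}-x'_{ki}|$$

with summable $\kappa_{ki}\ge0$.

**THEOREM 8.** *Under these assumptions, let $\bar u$ be a nonanticipative control with trajectory $\bar x$ and summable cost. There is a nonanticipative integer control $u$, obtained by rounding each component of $\bar u$ up or down, whose trajectory satisfies*

$$x_k\ge\bar x_k-\beta\mathbf 1\quad\text{a.s. for all }k, \tag{4.2}$$

*and for which*

$$E\Phi(u)\le E\Phi(\bar u)+2\beta\sum_{k,i}E\kappa_{ki}. \tag{4.3}$$

*Proof.* Submit the components of $\bar u_k$ one at a time to the rule of Theorem 1, with alternatives as in the proof of Theorem 6. Use the matrix $T_k$ for the first component and the identity for the others. By (4.1), the error (2.1) after the last component is $x_{k+1}-\bar x_{k+1}$. Thus (4.2) holds for every $\omega$.

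For fixed $\xi$ we have $E_Qu_k=\bar u_k$ and $E_Qx_k=\bar x_k$, while $E_Q|x_{ki}-\bar x_{ki}|\le2\beta$ by (2.9). Hence (4.3) holds on average over $\omega$. A suitable $\omega$ can now be fixed as in the proof of Theorem 2. ∎

In particular, suppose that the cost is linear and the state constraints are almost sure lower bounds. Then the optimal cost with integer controls is at most that of the continuous problem in which those bounds are raised by $\beta$. This safety margin is the same for every horizon, every state dimension and every law of the disturbances.
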